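# Slow Habit Formation Allocates Large Network Capacities Almost Optimally without Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A congested network poses two problems: its users must stop overloading the links, and the capacity must go to those who make the best use of it. Bell, Sethares and Bucklew proposed habit formation as an answer to the first problem for a single resource, the *El Farol* bar. This paper shows that a payoff-driven form of their algorithm answers both, on networks of any topology with large capacities. Each of $M$ agents has a fixed route of at most $d$ links and a private rational value in $(0,1)$, loses one unit for each overloaded link that it uses, and learns only when it takes part. Fix the network, start all probabilities in $[1/2,1]$, and let the stepsize $\mu$ tend to zero. Overloads then cease forever after $o(\mu^{-2})$ rounds in expectation. If all capacities are at least $C>d^2$, then with probability tending to one the final welfare is within $4M/\log(C/d^2)$ of the optimum, although strict equilibria can be worse by an arbitrary factor. The order $M/\log C$ is attained on networks with routes of logarithmic length. Agents who also react to the rounds they miss lose at least the fractional value of doubling every capacity, up to an error that is small for large $C$ and small $\mu$.

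## 1 Introduction

A congestion price performs two tasks. It keeps demand within capacity, and it decides which users are served. Bell, Sethares and Bucklew [3] argued that the first task can be done without prices. They studied Arthur's *El Farol* bar [1], which is enjoyable only when attendance does not exceed a threshold. Their agents attend at random, and become more likely to return after a good evening and less likely after a bad one. In simulations the population splits into regulars and absentees and the crowding disappears, provided that agents ignore the evenings they miss. A local stability analysis supports this observation.

The second task does not arise in [3], since any sixty identical patrons are as good as any others. It does arise in the networks that motivate the model. Users value service differently, and one user on a long route can displace many on short routes. Every maximal set of users that fits in the network is a strict equilibrium, and some of these sets waste almost all of its value. Convergence to equilibrium therefore says little about welfare. Habit formation can replace pricing only if it selects a good equilibrium.

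### 1.1 Overview

We prove that it comes close to the best allocation when stepsizes are small and capacities are large. The setting has fixed routes, unit demands, and a penalty for each overloaded link that exceeds the value of the trip.

Theorem 4.1 shows that congestion ends on every such network, with no genericity assumption. Theorem 4.2, the main result, bounds the welfare loss per agent by $O(1/\log(C/d^2))$ when the initial probabilities are bounded away from zero. Theorem 4.3 gives a matching example. These results take $\mu\to0$ with the network fixed, and we do not estimate how small $\mu$ must be. Theorem 4.4 shows that the full information algorithm keeps paying for scarcity in the form of congestion.

### 1.2 How can habits do the work of prices?

While many agents are undecided, no single agent has much effect on whether a link overloads. Frequent and infrequent users face almost the same risk, and this common risk acts as a price. It steers the population toward a solution of the planner's linear program.

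As habits harden, the two risks separate. Eventually a regular never meets an overload, while an outsider who tried a full link would always meet one. The link is still rationed, but nobody pays. A potential function carries the value gained in the first stage through the second.

### 1.3 Other Approaches to Equilibrium Selection

Duffy and Hopkins [8] prove that reinforcement learners sort into entrants and absentees in market entry games, and Bou Dagher, Perepelitsa and Zatorska [5] study this in a kinetic model. Marsili, Challet and Zecchina [14] trace efficient coordination in the minority game to agents' accounting for their own impact. For general congestion games, Kleinberg, Piliouras and Tardos [12] show that multiplicative updates generically reach pure equilibria. Convergence under partial feedback is studied in [6] and [15]. Guarantees that hold for every pure equilibrium cannot give our conclusion.

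Panageas and Piliouras [17] go beyond the worst equilibrium by computing regions of attraction in particular families of games. Balcan, Blum and Mansour [2] lead the dynamics to good states with central advice. Marden, Young and Pao [13] design payoff-based rules, with internal moods and rare experiments, whose stochastically stable states maximize welfare. Our agents receive no advice and simply reinforce their own payoffs. We know of no earlier theorem in which such reinforcement selects asymptotically optimal allocations on arbitrary capacitated networks.

The closest ideas come from two sources. Kelly, Maulloo and Tan [11] and Gibbens and Kelly [10] show that congestion signals can serve as shadow prices, although there the signals and charges persist. Feldman et al. [9] show that exogenous uncertainty can make large games behave like their continuum limits. Here the uncertainty is produced by the learners and later vanishes.

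Our proofs use Rosenthal's potential [19], the relative entropy function familiar from replicator dynamics, the Moreau envelope argument of Davis and Drusvyatskiy [7], and Zinkevich's regret bound [20]. The theorems on escape from saddle points in [18] and [4] concern decreasing stepsizes and need regularity that can fail here. Projection can even give a saddle a basin of positive measure [16]. We therefore prove the required escape estimate directly.

## 2 The Network as a Game

There are $M$ agents and finitely many links. Link $l$ has a positive integer capacity $C_l$, and $C=\min_l C_l$. Agent $i$ has a route $r_i$, which is a nonempty set of at most $d$ links, and a rational value $v_i\in(0,1)$. Let $Q$ be a common denominator of the values. We call these data a *network*.

In each round agent $i$ attends ($x_i=1$) or stays home ($x_i=0$). The load on link $l$ is $N_l=\sum_{i:l\in r_i}x_i$, and superscripts such as $N_l^{-i}$ exclude the indicated agents. The payoff of agent $i$ is $x_iu_i(x)$, where

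$$u_i(x)=v_i-\sum_{l\in r_i}\mathbf 1\{N_l>C_l\}.$$

One link with equal values is the *El Farol* game.

A set $S$ of agents is *feasible* if it overloads no link. Write $v(S)=\sum_{i\in S}v_i$, and let OPT be the largest value of a feasible set. It is at most

$$\mathrm{LP}=\max\Big\{\sum_i v_i\alpha_i:\ \alpha\in[0,1]^M,\ \sum_{i:l\in r_i}\alpha_i\le C_l\text{ for all }l\Big\}.$$

Let $\mathrm{LP}_2$ be the same maximum with all capacities doubled.

The potential $\Phi$ and the welfare $W=\sum_i x_iu_i$ are

$$\Phi(x)=\sum_i v_ix_i-\sum_l(N_l-C_l)_+,\qquad W(x)=\Phi(x)-\sum_l C_l\mathbf 1\{N_l>C_l\}.\tag{1}$$

Removing an agent who uses an overloaded link raises $\Phi$. Hence $W\le\Phi\le\mathrm{OPT}$, and OPT is the maximum welfare. Let $F(p)=E\{\Phi(x)\}$ when the $x_i$ are independent with means $p_i$.

The pure Nash equilibria are the maximal feasible sets, and all of them are strict. They can be poor at any capacity. Take equal values and $d$ links of capacity $C$, with $C$ agents who use every link and $C$ more agents on each single link. The agents with the long route form an equilibrium worth $\mathrm{OPT}/d$.

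## 3 A Learning Rule for Networks

In round $k$ the agents attend independently with probabilities $p_i(k)$. Let $[\,\cdot\,]_0^1$ denote clipping to $[0,1]$. The *partial information* algorithm is

$$p_i(k+1)=\big[p_i(k)+\mu\,x_i(k)\,u_i(x(k))\big]_0^1.\tag{2}$$

An agent stores one number and observes only its own payoff. The *full information* algorithm also updates after the rounds spent at home:

$$p_i(k+1)=\big[p_i(k)+\mu\,u_i(x(k))\big]_0^1.\tag{3}$$

On one link, (2) is the payoff-driven version of the signed algorithm discussed in section 3 of [3]. An exactly full evening counts as a good one, as it does in the game. We do not treat the algorithm of [3] whose steps are proportional to the excess attendance.

For (2) we assume that $1/\mu$ is an integer and that the initial probabilities are multiples of $\mu/Q$. The process then stays on this lattice. To *start from* $p^0$ means to round $p^0$ up to the lattice.

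## 4 Long Run Behavior of the Algorithms

Under (2), the set $A(k)=\{i:p_i(k)>0\}$ can only shrink. Let $\tau$ be the first time at which it is feasible, and put $A_\infty=A(\tau)$. From time $\tau$ on, no link is overloaded. The members of $A_\infty$ rise to probability one, after which the welfare is $v(A_\infty)$ in every round.

**Theorem 4.1.** *Fix a network and use algorithm (2). As $\mu\to0$, uniformly over initial states on the lattice,*

$$\mu^2E\{\tau\}\to0\qquad\text{and}\qquad \Pr\{v(A_\infty)\ge F(p(0))-\epsilon\}\to1\quad\text{for every }\epsilon>0.$$

**Theorem 4.2.** *Fix a network and start algorithm (2) from $p^0\in(0,1]^M$. Put $h=\frac1M\sum_i(p_i^0-\log p_i^0)$. Each conclusion below holds with probability tending to one as $\mu\to0$.*

*(a) If $C>d^2$, then*

$$v(A_\infty)\ \ge\ \mathrm{LP}-\frac{(2h+3/2)\,M}{\log(C/d^2)}.$$

*For $p^0\in[1/2,1]^M$, the factor $2h+3/2$ is less than $4$.*

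*(b) Replace every agent by $n$ copies with the same initial probability, and multiply the capacities by $n$. For each fixed $n$, the enlarged network has $v(A_\infty)\ge n\,\mathrm{LP}-K\sqrt n$, where $K$ depends only on the original network and $p^0$.*

*(c) Suppose there is one link, $M>C$, the values are distinct, and the $p_i^0$ are equal. Then $A_\infty$ consists of the $C$ agents with the highest values.*

The bound in (a) does not depend on the number of links or on how the routes overlap. If OPT is at least a fixed fraction of $M$ and $h$ is bounded, the efficiency tends to one as $C/d^2\to\infty$.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For every integer $C\ge2$ there is a network with minimum capacity $C$, with $d=O(\log C)$ and $\mathrm{OPT}\ge M/16$, on which algorithm (2) started from $(1,\dots,1)$ satisfies*

$$v(A_\infty)\le\mathrm{OPT}-cM/\log C$$

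*with probability tending to one as $\mu\to0$.*

**Theorem 4.4.** *Under algorithm (3), for every network, initial state, stepsize and horizon $n$,*

$$\frac1n\sum_{k<n}E\{W(x(k))\}\ \le\ \mathrm{LP}-(\mathrm{LP}_2-\mathrm{LP})+M\Big(\frac{d}{4\sqrt C}+\frac{\mu d^2}{2}+\frac1{2\mu n}\Big).$$

For example, suppose that demand is ample, so that $\mathrm{LP}_2=2\,\mathrm{LP}$, and enlarge the network as in Theorem 4.2(b). Let $\mu\to0$ and then let the network grow. The long run share of the optimal welfare tends to one under partial information. Under full information its upper limit is at most zero.

## 5 Analysis of the Algorithms

Sections 5.1 to 5.3 describe the averaged system. Section 5.4 proves Theorem 4.1, and section 5.5 proves the remaining theorems. Expectations of a single step are conditional on the current state.

### 5.1 Steady States

By independence, $E\{x_iu_i\}=p_ig_i(p)$, where

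$$g_i=\partial_iF=v_i-\sum_{l\in r_i}\Pr\{N_l^{-i}\ge C_l\}.\tag{4}$$

The function $F$ is affine in each coordinate, and for $i\ne j$,

$$\partial_i\partial_jF=-\sum_{l\in r_i\cap r_j}\Pr\{N_l^{-i,-j}=C_l-1\}.\tag{5}$$

Call $p$ a *steady state* if $p_ig_i=0$ whenever $p_i<1$, and $g_i\ge0$ whenever $p_i=1$. Agent $i$ *mixes* if $0<p_i<1$. Let $\mathcal R_i$ be the event that there is room for $i$, meaning $N_l^{-i}<C_l$ for all $l\in r_i$.

**Lemma 5.1.** *Let $p$ be a steady state. If nobody mixes, then $\{i:p_i=1\}$ is feasible. If $i$ mixes, then $\Pr(\mathcal R_i)\ge1-v_i$, and some other mixing agent $j$ has $\partial_i\partial_jF(p)<0$.*

*Proof.* If nobody mixes, an attendee on an overloaded link has $g_i\le v_i-1<0$, which is excluded.

If $i$ mixes, the probabilities in (4) sum to $v_i\in(0,1)$. The union bound gives the claim about $\mathcal R_i$. Moreover, some $l\in r_i$ has $0<\Pr\{N_l^{-i}\ge C_l\}<1$. Suppose that, apart from $i$, this link has $s$ sure attendees and $m$ mixing agents. Then $s<C_l\le s+m$. For any one of these mixing agents $j$, the load $N_l^{-i,-j}$ takes each value from $s$ to $s+m-1$ with positive probability. Now use (5). ∎

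### 5.2 The Potential and the Optimal Allocation

Every strict equilibrium is a local maximum of $F$. Nevertheless $F$ behaves almost like a concave function in the direction of any allocation whose users still attend with appreciable probability.

Let $M_l$ be the number of agents whose route contains $l$. Since $\sum_lM_l\le dM$,

$$\sum_{l:M_l>C_l}\sqrt{M_l}\le dM/\sqrt C.\tag{6}$$

**Lemma 5.2.** *Let $\alpha$ satisfy the constraints of LP, and suppose that $p_i\ge\eta>0$ whenever $\alpha_i>0$. Then*

$$\sum_i(\alpha_i-p_i)g_i(p)\ \ge\ \sum_iv_i\alpha_i-F(p)-\frac{dM}{\sqrt{\eta C}}.$$

*Proof.* Put $\pi_l=\Pr\{N_l>C_l\}$. By (1), $\sum_ip_ig_i=F-\sum_lC_l\pi_l$. For $l\in r_i$,

$$\Pr\{N_l^{-i}\ge C_l\}=\pi_l+(1-p_i)\Pr\{N_l^{-i}=C_l\}.$$

The constraints on $\alpha$ therefore give

$$\sum_i(\alpha_i-p_i)g_i\ge\sum_iv_i\alpha_i-F-\sum_lY_l,\qquad Y_l=\sum_{i:l\in r_i}\alpha_i(1-p_i)\Pr\{N_l^{-i}=C_l\}.$$

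Let $V_l$ be the variance of $N_l$. The hypothesis implies

$$\sum_{i:l\in r_i}\alpha_i(1-p_i)\le\min(M_l,V_l/\eta)\le\sqrt{M_lV_l/\eta}.$$

A sum of independent Bernoulli variables with variance $V$ has characteristic function of modulus at most $e^{-2Vt^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion its atoms are at most $\sqrt{\pi/(8V)}$. The variance of $N_l^{-i}$ is at least $V_l-1/4$, so its atoms are at most $V_l^{-1/2}$ when $V_l\ge1$. The same bound is trivial when $V_l<1$.

Thus $Y_l\le\sqrt{M_l/\eta}$. Also $Y_l=0$ when $M_l\le C_l$, and (6) completes the proof. ∎

### 5.3 The Limiting ODE

For a real path $s$, let $\Gamma s(t)=s(t)-\sup_{t'\le t}(s(t')-1)_+$. This reflection map is Lipschitz in the uniform norm. Picard iteration gives a unique solution of $\bar p_i=\Gamma\big(\bar p_i(0)+\int_0^{\cdot}\bar p_ig_i(\bar p)\big)$, depending continuously on its initial value. Almost everywhere,

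$$\dot{\bar p}_i=\bar p_ig_i(\bar p)-\ell_i,\qquad \ell_i\ge0,\qquad \ell_i=0\text{ unless }\bar p_i=1.\tag{7}$$

Since $\bar p_i(t)\ge\bar p_i(0)e^{-dt}$, no reflection at zero is needed. Along a solution, $\dot F=\sum_{i:\bar p_i>0}\dot{\bar p}_i^{\,2}/\bar p_i$. By LaSalle's principle, every limit point is a steady state.

**Lemma 5.3.** *For all $t,\epsilon>0$ there is $c>0$ such that, for small $\mu$ and whenever $|p(0)-\bar p(0)|\le\sqrt M\mu$, algorithm (2) satisfies*

$$\Pr\Big\{\max_{k\le t/\mu}|p(k)-\bar p(k\mu)|>\epsilon\Big\}\le e^{-c/\mu}.$$

*Proof.* Put $\delta_i=\max(-p_i,\mu x_iu_i)$. This differs from $\mu x_iu_i$ only when $x_i=1$ and $p_i<\mu d$, so $E\{\delta_i\}=\mu p_ig_i+O(\mu^2)$. The path $p_i$ is $\Gamma$ applied to $p_i(0)$ plus the partial sums of the $\delta_i$. By Gronwall's inequality, its distance from $\bar p$ is at most a constant times $\mu+\max_k|Z(k)|$, where $Z$ is the martingale part of those sums. There are at most $t/\mu$ increments, each of size $O(\mu)$. Apply Azuma's inequality. ∎

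### 5.4 The End of Congestion

The ODE alone cannot prove Theorem 4.1. Identical agents with equal initial probabilities never separate in (7), so it can converge to a congested steady state. We show that the algorithm leaves such states and loses almost no potential in doing so.

#### 5.4.1 A Smoothed Potential

Put $y_i=2\sqrt{p_i}$, and define the polynomial $f(y)=F(y_1^2/4,\dots,y_M^2/4)$ on $\mathcal B=[-2,2]^M$. Then $\partial_if=y_ig_i/2$. If $\Pi$ is the projection onto $\mathcal B$, one step of (2) is

$$y^+=\Pi(y+\xi),\qquad \xi_i=2\sqrt{(p_i+\mu x_iu_i)_+}-2\sqrt{p_i}.$$

With $K$ denoting constants independent of $\mu$,

$$|E\{\xi\}-\mu\nabla f(y)|\le K\mu^{3/2},\qquad E\{|\xi|^2\}\le K\mu^2,\qquad|\xi|\le K\sqrt\mu.\tag{8}$$

The last two bounds follow from $|\xi_i|\le2x_i\min(\mu d/\sqrt{p_i},\sqrt{\mu d})$. For the first, if $p_i\ge2\mu d$, then $\xi_i=\mu x_iu_i/\sqrt{p_i}+O(x_i\mu^2p_i^{-3/2})$. If $p_i<2\mu d$, both $E\{|\xi_i|\}$ and $\mu\,\partial_if$ are $O(\mu^{3/2})$.

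Let $\beta\ge1$ bound the norm of the Hessian of $f$ on $\mathcal B$, and fix $0<\lambda\le1/(4\beta)$. For any $\psi$ that is the sum of $f$ and a concave polynomial of degree at most two, define the Moreau envelope

$$\hat\psi(y)=\max_{z\in\mathcal B}\Big\{\psi(z)-\frac{|z-y|^2}{2\lambda}\Big\}.$$

The maximand is strongly concave, so the maximizer $z$ is unique and is a $\frac43$-Lipschitz function of $y$. Put $w=(z-y)/\lambda$. Then $\nabla\psi(z)=w+\nu$, where $\nu$ is an outward normal to $\mathcal B$ at $z$, meaning $\langle\nu,z'-z\rangle\le0$ for all $z'\in\mathcal B$. In particular $\langle\nu,w\rangle\ge0$.

Use the same $z$ as a candidate at $y^+$. Since $\Pi$ is nonexpansive,

$$\hat\psi(y^+)-\hat\psi(y)\ \ge\ X:=\langle w,\xi\rangle-\frac{|\xi|^2}{2\lambda}.\tag{9}$$

We have $|\nabla f(y)-\nabla f(z)|\le|w|/4$ and $K\sqrt\mu\,|w|\le|w|^2/4+K^2\mu$. Hence (8) gives

$$E\{X\}\ \ge\ \mu\Big(\tfrac12|w|^2+\langle w,\nabla(f-\psi)(z)\rangle-K\mu\Big).\tag{10}$$

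For $\psi=f$ this reads

$$E\{\hat f(y^+)\}-\hat f(y)\ \ge\ \mu\big(\tfrac12|w|^2-K\mu\big).\tag{11}$$

#### 5.4.2 Progress from Every Congested State

**Lemma 5.4.** *For every $R>0$ there is $T$ with the following property. If $\mu\le1/T$ and $A(0)$ is infeasible, then for some integer $1\le n\le T/\mu$, which may depend on the initial state,*

$$E\{\hat f(y(n))\}-\hat f(y(0))+T\mu\Pr\{A(n)\ne A(0)\}\ \ge\ R\mu^2n.\tag{12}$$

*Proof.* Suppose not. Then for $T=1,2,\dots$ there are a stepsize $\mu\le1/T$ and an initial state for which (12) fails for every $n\le T/\mu$. We work along this sequence and pass to subsequences freely. Constants $K$ may depend on $R$ and on the subsequence, but not on $T$ or on the parameters $t,\rho$ introduced below. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with $t$ and $\rho$ fixed. The parameter $t$ is a positive integer.

**A base point.** Let $z,w,\nu$ belong to $f$ and $y(0)$. Failure at $n=1$, together with (11), gives $|w|\le K\sqrt\mu$. We may assume that $A(0)$ is constant, that $y(0)\to y^*$, and that each ratio $(2-z_a)/\sqrt\mu$ converges in $[0,\infty]$.

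Put $y^\circ_a=2$ if this limit is finite, and $y^\circ_a=z_a$ otherwise. Then $\nu^\circ:=\nu$ is also an outward normal at $y^\circ$. Let $b=\nabla f(y^\circ)-\nu^\circ$, and let $\gamma$ be the minimum of $1$ and the nonzero numbers $2-y_a^\circ$. By construction,

$$|b|+|y(0)-y^\circ|+|z-y^\circ|\le K\sqrt\mu,\qquad\gamma/\sqrt\mu\to\infty.\tag{13}$$

Passing to the limit shows that the probability vector $p^*$ corresponding to $y^*$ is a steady state. Taylor's theorem at $y^\circ$ also gives

$$\hat f(y(0))\le f(z)\le f(y^\circ)+K\mu.\tag{14}$$

From now on $z,w,\nu$ again refer to the current state.

Write $\tilde y=y-y^\circ$ and $\delta=\xi-\mu\nu^\circ$. Since $\Pi(y^\circ+\mu\nu^\circ)=y^\circ$, we have $|\tilde y^+|\le|\tilde y+\delta|$. By (8) and (13),

$$|E\{\delta\}|\le K\mu(|\tilde y|+\sqrt\mu),\qquad E\{|\delta|^2\}\le K\mu^2,\qquad|\delta|\le K\sqrt\mu.\tag{15}$$

Let $\sigma=|\tilde y|^2+\mu$ and $D=2\langle\tilde y,\delta\rangle+|\delta|^2$. Then $0\le\sigma^+\le\sigma+D$, with $E\{D\}\le K\mu\sigma$ and $E\{D^2\}\le K\mu\sigma^2$. Therefore

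$$E\{(\sigma^+)^2\}\le(1+K\mu)\sigma^2.\tag{16}$$

In particular, from any state with $|\tilde y|=O(\sqrt\mu)$, the fourth moment of $|\tilde y|$ remains $O(\mu^2)$ for $t/\mu$ steps.

**Case 1: nobody mixes at $p^*$.** The support $S$ of $p^*$ is feasible by Lemma 5.1, so some $j\in A(0)$ lies outside $S$. Since $g_j(p^*)$ is $v_j$ minus an integer, $|g_j(p^*)|\ge1/Q$.

The maximizer defining $\hat f(y^*)$ is $y^*$ itself. For $y$ near $y^*$, the coordinate $z_j$ is therefore interior, and $|w_j|=|\partial_jf(z)|\ge|z_j|/(4Q)$. Thus $p_j\le K|w|^2$ near $y^*$, and at every state

$$p_j\le K|w|^2+Kp_j|y-y^*|.\tag{17}$$

In particular $\mu/Q\le p_j(0)\le K\mu$. By (13), (16) and the Cauchy–Schwarz inequality,

$$E\{p_j(k)\,|y(k)-y^*|\}=o(\mu)\quad\text{uniformly for }k\le t/\mu.\tag{18}$$

In any round, the set of attendees other than $j$ differs from $S$ with probability at most $K|y-y^*|$. Take $n=t/\mu$.

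Suppose first that $g_j(p^*)<0$. Attending together with $S$ lowers $p_j$ by at least one lattice step, so

$$E\{p_j^+\}\le(1-\mu/Q)p_j+K\mu p_j|y-y^*|.$$

By (18), $E\{p_j(n)\}\le K\mu e^{-t/Q}+o(\mu)$. A positive $p_j$ is at least $\mu/Q$. For a large fixed $t$, agent $j$ has therefore left $A(n)$ with probability at least $1/2$. By (11), the left side of (12) is at least $T\mu/2-K\mu t$. This exceeds $R\mu t$ for large $T$, a contradiction.

Suppose next that $g_j(p^*)>0$. In the same way,

$$E\{p_j^+\}\ge(1+\mu/Q)p_j-K\mu p_j|y-y^*|,$$

where the last term also covers the case $p_j=1$. Hence $E\{p_j(k)\}\ge(1+\mu/Q)^k\mu/Q-o(\mu)$. Insert this in (17), use (18), and sum (11). The expected gain in $\hat f$ is at least

$$\mu\big((e^{t/Q}-1)/K-Kt-o(1)\big).$$

For a large fixed $t$ this exceeds $R\mu t$, again a contradiction.

**Case 2: somebody mixes at $p^*$.** Take $i,j$ from Lemma 5.1. Then $\kappa:=-\partial_i\partial_jf(y^*)>0$. Also $\partial_i^2f(y^*)=g_i(p^*)/2=0$, and likewise for $j$. For large $T$, $\nu_i^\circ=\nu_j^\circ=0$. Put $c=\lambda\kappa^2/16$ and

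$$\psi(z)=f(z)-f(y^\circ)-\langle b,z-y^\circ\rangle-c|z-y^\circ|^2.$$

We show that $\hat\psi$ grows exponentially in expectation once it exceeds a fixed multiple of $\mu$, and that the coin flips of agent $i$ can take it there.

*Step 1: growth.* Let $z,w,\nu$ belong to $\psi$ and $y$, and put $\zeta=z-y^\circ$. Since $\nabla\psi(y^\circ)=\nu^\circ$, the maximizer at $y^\circ$ is $y^\circ$. Hence $|\zeta|+|w|\le K|\tilde y|$. By Taylor's theorem,

$$\langle\nabla\psi(z),\zeta\rangle\ge2\psi(z)-\langle\nu^\circ,\zeta\rangle-K|\zeta|^3\ge2\hat\psi(y)-K|\tilde y|^3.$$

A coordinate $a$ contributes to $\langle\nu,\zeta\rangle$ only if $|z_a|=2$ and $z_a\ne y^\circ_a$. In that case $|\zeta_a|\ge\gamma$. Moreover either $\nu_a^\circ=0$ or $|\zeta_a|=4$, and in both cases $|\nu_a|=|\partial_a\psi(z)-w_a|\le K|\tilde y|$. Thus $\langle\nu,\zeta\rangle\le K|\tilde y|^3/\gamma$, and

$$\langle w,\zeta\rangle\ge2\hat\psi(y)-K|\tilde y|^3/\gamma.$$

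Now $\nabla(f-\psi)(z)=b+2c\zeta$ and $\frac12|w|^2+\langle w,b\rangle\ge-\frac12|b|^2$. So (9) and (10) give a constant $K_1\ge0$ with

$$E\{\hat\psi(y^+)\}-K_1\mu\ \ge\ (1+4c\mu)\big(\hat\psi(y)-K_1\mu\big)-K\mu|\tilde y|^3/\gamma.$$

Start from a state with $\hat\psi\ge(K_1+1)\mu$ and $|\tilde y|=O(\sqrt\mu)$, and iterate $t/\mu$ times. By (16) and (13), the cubic terms contribute $O(\mu^{3/2}/\gamma)=o(\mu)$. At the end,

$$E\{\hat\psi\}\ge\mu\,(e^{4ct}-o(1)).\tag{19}$$

*Step 2: reaching such a state.* Let $\rho\ge1$ and $n_1=\lfloor1/(\rho\mu)\rfloor$, and write $e_i$ for the $i$th unit vector. Fix a neighborhood $\mathcal U$ of $y^*$ on which $p_i$, $1-p_i$ and $\Pr(\mathcal R_i)$ are bounded away from zero.

The event $\mathcal R_i$ depends only on the other agents. When it occurs, the choice of $i$ affects no overload. It changes only $\xi_i$, from zero to a positive quantity of order $\mu$.

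Define a second law $\Pr'$ for the first $n_1$ rounds as follows. Whenever $y\in\mathcal U$ and $\mathcal R_i$ occurs, agent $i$ attends with probability $p_i+\theta(y)$. Here $0<\theta(y)\le K\rho^2\sqrt\mu$ is chosen so that

$$E'\{\xi\}=E\{\xi\}+\rho^2\mu^{3/2}e_i.$$

Everything else is unchanged. The likelihood ratio of one round has conditional second moment at most $1+K\rho^4\mu$. That of all $n_1$ rounds has second moment at most $e^{K\rho^3}$.

Put $y_k^\circ=y^\circ+k\rho^2\mu^{3/2}e_i$ and $\varepsilon_k=y(k)-y_k^\circ$. The vector $\nu^\circ$ is still normal at $y_k^\circ$, so

$$|\varepsilon_{k+1}|\le|\varepsilon_k+\delta'|,\qquad\delta'=\delta-\rho^2\mu^{3/2}e_i.$$

For small $\mu$, (15) gives $|E'\{\delta'\}|\le K\mu(|\varepsilon_k|+\rho\sqrt\mu)$ and $E'\{|\delta'|^2\}\le K\mu^2$. The first bound holds outside $\mathcal U$ as well, because there $|\varepsilon_k|$ is bounded away from zero. It follows that

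$$E'\{|\varepsilon_{k+1}|^2\}\le(1+K\rho\mu)E'\{|\varepsilon_k|^2\}+K\rho\mu^2.$$

Since $\rho\mu n_1\le1$, we obtain $E'\{|\varepsilon_{n_1}|^2\}\le K\mu$. So for some $K_2$ independent of $\rho$, the event

$$\mathcal E=\big\{|y(n_1)-y^\circ-\rho\sqrt\mu\,e_i|\le K_2\sqrt\mu\big\}$$

has $\Pr'(\mathcal E)\ge1/2$. By Cauchy–Schwarz, $\Pr(\mathcal E)\ge\frac14e^{-K\rho^3}$.

On $\mathcal E$, use the candidate $y^\circ+\sqrt\mu(\rho e_i-se_j)$ in the definition of $\hat\psi$, with $s=\lambda\kappa\rho/2\le\rho$. This gives

$$\frac{\hat\psi(y(n_1))}{\mu}\ge\kappa\rho s-c(\rho^2+s^2)-\frac{s^2+K_2^2}{\lambda}-o(1)\ge\frac{\lambda\kappa^2\rho^2}{8}-\frac{K_2^2}{\lambda}-o(1).$$

Fix $\rho$ so large that the right side eventually exceeds $K_1+1$.

*Step 3: the total gain.* Take $n=n_1+t/\mu$. Since $\langle b,\zeta\rangle+c|\zeta|^2\ge-|b|^2/(4c)$, we have $\hat f\ge f(y^\circ)+\hat\psi-K\mu$. On $\mathcal E$, combine this with (19). Off $\mathcal E$, use (11) and the bound $\hat f(y(n_1))\ge f(y^\circ)-|\tilde y(n_1)|^2/(2\lambda)$, where $E\{|\tilde y(n_1)|^2\}\le K\mu$ by (16). Together with (14), this yields

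$$E\{\hat f(y(n))\}-\hat f(y(0))\ge\mu\Big(\tfrac14e^{-K\rho^3}e^{4ct}-K(1+t)-o(1)\Big).$$

For a large fixed $t$ the right side exceeds $R\mu(1+t)\ge R\mu^2n$. This is the final contradiction. ∎

#### 5.4.3 Proof of Theorem 4.1

Run successive blocks with the lengths supplied by Lemma 5.4, until $A$ is feasible at the end of a block. The quantity $\hat f(y)-T\mu|A|$ gains in expectation at least $R\mu^2$ times the length of each block. Its range is at most $\max f-\min f+T\mu M$. Summing over blocks and using monotone convergence,

$$R\mu^2E\{\tau\}\le\max f-\min f+T\mu M.$$

Let $\mu\to0$ and then $R\to\infty$. This proves the first assertion.

For $\psi=f$, the variables $X$ in (9) have conditional mean at least $-K\mu^2$ and conditional second moment at most $K\mu^2$. Their sum up to $\tau$ is at least $-K\mu^2\tau$ plus a stopped martingale of variance at most $K\mu^2E\{\tau\}$. Both terms tend to zero in probability, uniformly in the initial state. So $\hat f(y(\tau))\ge\hat f(y(0))-\epsilon/2$ with probability tending to one.

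Finally, $0\le\hat f-f\le\frac\lambda2\max|\nabla f|^2$, and we may fix $\lambda$ so that this is below $\epsilon/2$. Since $v(A_\infty)\ge F(p(\tau))$, the second assertion follows. ∎

### 5.5 Welfare under the Algorithms

#### 5.5.1 Partial Information: Proof of Theorem 4.2

Start (7) at $p^0$, and put $F_\infty=\sup_tF(\bar p(t))$. Apply Lemma 5.3 up to a large fixed time, and then Theorem 4.1 from the state reached. For every $\epsilon>0$ this gives

$$\Pr\{v(A_\infty)\ge F_\infty-\epsilon\}\to1.\tag{20}$$

It remains to bound $F_\infty$.

(a) Let $\alpha$ be optimal for LP. Fix $\eta\in(0,1)$ and put $L=\log(1/\eta)$. We drop agent $i$ from the comparison at the first time $t_i\le\infty$ at which $\bar p_i\le\eta$. Define

$$\alpha_i(t)=\alpha_i\mathbf 1\{t<t_i\},\qquad H(t)=\sum_i\bar p_i(t)+\sum_i\alpha_i\log\frac1{\bar p_i(t\wedge t_i)}.$$

Then $H\ge0$ and $H(0)\le hM$. A dropped agent contributes at least $\alpha_iL$ to $H$, so $\sum_iv_i\alpha_i(t)\ge\mathrm{LP}-H/L$.

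The clipping terms in (7) contribute $-\sum_i(1-\alpha_i(t))\ell_i\le0$ to $\dot H$. Lemma 5.2, applied to $\alpha(t)$, gives almost everywhere

$$\dot H\le\sum_i(\bar p_i-\alpha_i(t))g_i\le F_\infty-\mathrm{LP}+\frac HL+\frac{dM}{\sqrt{\eta C}}.$$

If the right side were negative at $t=0$, then $H$ would decrease at least linearly forever. That is impossible, so

$$\mathrm{LP}-F_\infty\le\frac{hM}{L}+\frac{dM}{\sqrt{\eta C}}.$$

Put $\omega=C/d^2$ and choose $\eta=\omega^{-1/2}$. The right side becomes $2hM/\log\omega+M\omega^{-1/4}$. Since $\omega^{-1/4}\log\omega\le4/e<3/2$, the claim follows from (20). On $[1/2,1]^M$ we have $h\le\frac12+\log2<\frac54$.

(b) Here $M$, $C$ and LP refer to the original network. Give every copy of agent $i$ the weight $\alpha_i$ from an optimal solution of the original LP. Choose $\eta$, independently of $n$, so that $\alpha_i\log(1/\eta)>hM$ whenever $\alpha_i>0$.

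By uniqueness, copies have equal probabilities in (7). Hence no agent of positive weight can be dropped while $H\le H(0)\le hnM$. Until such an agent is dropped,

$$\dot H\le F_\infty-n\,\mathrm{LP}+dM\sqrt{n/(\eta C)}.$$

If this constant were negative, no such agent would ever be dropped and $H$ would become negative. So it is nonnegative, and (20) applies.

(c) If $v_i>v_j$, then

$$g_i-g_j=v_i-v_j+(p_i-p_j)\Pr\{N^{-i,-j}=C-1\}.\tag{21}$$

Whenever $0<\bar p_j-\bar p_i<v_i-v_j$, agent $i$ is not clipped and $\log(\bar p_i/\bar p_j)$ increases. Therefore $\bar p_i\ge\bar p_j$ at all times.

By (21), a limit point has at most one mixing agent. By Lemma 5.1 it has none. The limit set is connected, so $\bar p$ converges to a single feasible vertex, whose support consists of agents with the highest values. If there were fewer than $C$ of them, an excluded agent would have $g_j\to v_j>0$, and $\bar p_j$ could not tend to zero.

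Thus $F_\infty=\mathrm{OPT}$. Every other feasible set is worth at most $\mathrm{OPT}-1/Q$, so (20) finishes the proof. ∎

#### 5.5.2 A Matching Example: Proof of Theorem 4.3

Put $m=\lceil8+16\log(16C)\rceil$. There is one main link of capacity $C$. For each $s=1,\dots,m$ there is a side link of capacity $2C$ and a private link of capacity $C$. The agents are as follows.

- Group $G_0$ has $C$ agents of value $1/4$, who use only the main link.
- Group $G_1$ has $C$ agents of value $1/2$, who use the main link and all side links.
- Group $J_s$ has $4C$ agents of value $1/4$, who use side link $s$ and private link $s$.

Thus $M=(4m+2)C$ and $d=m+1$. The group $G_1$ together with $C$ members of each $J_s$ is feasible, so $\mathrm{OPT}\ge(m+2)C/4\ge M/16$. A feasible set containing $G_0$ is worth at most $(m+1)C/4$. Its loss is at least $C/4=M/(16m+8)$. It therefore suffices to show that $G_0\subseteq A_\infty$ with probability tending to one.

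First follow the ODE. For $t\le1/8$, members of $J_s$ have $\bar p_i\ge e^{-2t}\ge3/4$. Their load has mean at least $3C$ and variance at most $C$. By Chebyshev's inequality it is at least $2C$ with probability at least $1/2$. So members of $G_1$ have $g_i\le(1-m)/2$ during this interval.

Afterwards they have $g_i\le1/2$, so on $[1/8,1]$ their probabilities are at most $e^{1/2-m/16}\le1/(16C)$. On this second interval, members of $G_0$ have $g_i\ge3/16$. They begin it above $e^{-1/8}$, and so they are back at one by time $1$. Hence $\Theta(\bar p(1))\le1/16$, where

$$\Theta(p)=\sum_{i\in G_0}(1-p_i)+\sum_{i\in G_1}p_i.$$

Whenever $\Theta\le1/8$, we have $g_i\ge1/8$ on $G_0$ and $g_i\le-1/8$ on $G_1$, whatever the other agents do. In this region $\dot\Theta\le-\Theta/8$.

Apply Lemma 5.3 to successive blocks of $1/\mu$ rounds. Except with probability $\mu^{-1}e^{-c'/\mu}$ for some $c'>0$, we have $\Theta\le1/10$ at the end of every block up to round $\mu^{-2}$. In that event $G_0\subseteq A(\mu^{-2})$. By Theorem 4.1, $\tau\le\mu^{-2}$ with probability tending to one. ∎

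#### 5.5.3 Full Information: Proof of Theorem 4.4

Let $\alpha$ be optimal for $\mathrm{LP}_2$, and put $B(x)=\sum_lC_l\mathbf 1\{N_l>C_l\}$. Clipping is nonexpansive, so under (3),

$$(p_i^+-\alpha_i)^2\le(p_i-\alpha_i)^2-2\mu(\alpha_i-p_i)u_i+\mu^2d^2.$$

Summing over agents and rounds gives

$$\frac1n\sum_{k<n}\sum_i(\alpha_i-p_i(k))\,u_i(x(k))\le M\Big(\frac1{2\mu n}+\frac{\mu d^2}2\Big).$$

The constraints on $\alpha$ imply $\sum_i\alpha_iu_i\ge\mathrm{LP}_2-2B$. Also,

$$E\Big\{\sum_i(p_i-x_i)u_i\Big\}=\sum_l\mathrm{Cov}\big(N_l,\mathbf 1\{N_l>C_l\}\big)\le\frac{dM}{4\sqrt C}.$$

Indeed, each covariance is at most $\sqrt{M_l}/4$ and vanishes when $M_l\le C_l$, so (6) applies.

Let bars denote expected time averages, and let $\epsilon M$ be the error term in the theorem. We have shown that $\mathrm{LP}_2-2\bar B\le\bar W+\epsilon M$. By (1), $\bar B\le\mathrm{LP}-\bar W$. Eliminating $\bar B$ gives $\bar W\le2\,\mathrm{LP}-\mathrm{LP}_2+\epsilon M$. ∎

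## 6 Discussion and Conclusions

Bell, Sethares and Bucklew suggested that agents who rely on their own experience can coordinate where better informed agents fail. For threshold congestion with large capacities and small stepsizes, such agents also solve the planner's allocation problem almost optimally. They do so without payments, and without knowing the capacities, the size of the population, or each other's values.

The factor $x_i$ in (2) has two effects. First, an agent who rarely attends revises its habit slowly, so valuable users are seldom shut out before the allocation has improved. Second, an agent judges the network only by rounds that include its own load, so outsiders are not drawn back to a link that is exactly full. Under (3) they are drawn back, and only recurring overloads hold demand down.

The results have definite limits. The stepsize tends to zero before the network grows, and the proof of Lemma 5.4 gives no bound on the learning time that is polynomial in the size of the network. We have not shown that the final set is maximal. Routes are fixed, and an attendee observes the number of overloaded links on its route rather than a single bit. The agents also follow the rule without trying to manipulate one another's learning.

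Finally, the example of Theorem 4.3 uses routes of logarithmic length. It remains open whether bounded route length gives a loss per agent that decays as a power of $C$, uniformly over networks.
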